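# Regret Exponents and a Decidability Dichotomy for Decentralized Multi-Agent Stochastic Shortest Path Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a decentralized multi-agent stochastic shortest path problem (Dec-MASSP), agents with private costs learn to reach a goal while exchanging messages over a network. Under linear function approximation, the known upper and lower bounds on the regret over $K$ episodes are both of order $\sqrt K$, as for a single agent. We show how this changes with the network. On every network that is not strongly connected, the minimax regret can be $\Theta(K^\alpha)$ for any rational $\alpha\in[1/2,1]$, on classes that a single controller learns with regret $O(\sqrt K)$. If the network contains a three-agent pattern that we call a *fork*, the exponents in $[1/2,1]$ that occur are exactly the upper limits of computable sequences of rationals. It is then undecidable whether the regret is $\Theta(\sqrt K)$ or $\Theta(K)$, even with eight unknown parameters. Forks are the only source of this undecidability: on every other network, sublinear regret is decidable and implies regret $O(K^{1-\varepsilon})$.

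## 1 Introduction

In a stochastic shortest path (SSP) problem, a controller steers a Markov chain to a goal at the least expected cost [3]. When the model is unknown, the optimal regret over $K$ episodes is of order $\sqrt K$ up to logarithms, for both tabular and linear mixture models [4, 5].

Trivedi and Hemachandra [2] introduced a version with several agents, in the networked setting of [6]. The state is public, actions and costs are private, and the team minimizes its average cost. They report regret $\widetilde O(\sqrt K)$ under a connectivity assumption. Chavan, Trivedi and Hemachandra [1] gave an $\Omega(\sqrt K)$ lower bound for every communication protocol, from full sharing to silence. Since that bound also applies to a central controller, it cannot measure the cost of decentralization. They leave two problems open: to separate Dec-MASSPs from single-agent SSPs, and to determine the effect of the level of communication. Both lead to one question:

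*Given a communication network, which regret rates are possible, and can one tell from the features which rate holds?*

An answer has to overcome three difficulties.

(i) **Agents can signal without links.** An agent that affects the state, or another agent's cost, can encode messages in its actions. Lower bounds must allow for this. Upper bounds must exploit it, although the strength of these channels is unknown and may be arbitrarily small.

(ii) **Linear costs cannot test equalities.** Regret is continuous in the parameter, so a constraint enforced at one parameter is enforced nearby. We encode a computation by strict linear inequalities whose tolerances shrink fast enough that errors do not accumulate.

(iii) **Learnability quantifies over all algorithms and horizons.** To decide it, we need obstructions of bounded size. We show that without a fork, one parameter per joint policy is enough.

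Our contributions are as follows.

- **A dichotomy over all networks.** Sublinear regret is decidable if and only if the network has no fork (Theorem 2). For undirected networks, this means at most two connected components.
- **Separation at every exponent.** Every rational exponent in $[1/2,1]$ occurs as soon as the network is not strongly connected. With a fork, we determine exactly which real exponents in this range occur (Theorem 3). A single controller has regret $O(\sqrt K)$ on all these instances.
- **Instances with programmable regret.** We turn any counter machine into a linear Dec-MASSP and determine its minimax regret up to constant factors (Theorem 1). The construction also works when all agents may talk but the total number of bits is capped.

### 1.1 Related work

**Learning with little communication.** For linear-quadratic teams, Asghari, Ouyang and Nayyar [7] prove linear regret without communication. They obtain square-root regret with a one-way link when only the sender's system is unknown. Xu, Bi and Chang [8] give upper bounds with exponents $1/2$ and $2/3$ for tabular teams with asymmetric information. Signalling through payoffs is an established idea [9, 10], and our algorithm for networks without forks uses it.

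**Classification of regret rates.** A finite partial monitoring game has exponent $0$, $1/2$, $2/3$ or $1$, and linear algebra decides which [11, 12]. Lattimore [13] obtains a continuum of rates using infinite latent spaces. Our classes are given by finitely many rational features, and their centralized exponent is at most $1/2$.

**Undecidability.** Learnability can be undecidable for function classes that are set-theoretic or are described by programs [14, 15, 16]. In our instances, planning and centralized learning are both elementary.

The closest precedent is distributed synthesis. Using two differently informed players to check successive machine configurations goes back to Peterson and Reif [17] and Pnueli and Rosner [18]. Finkbeiner and Schewe [19] characterize the undecidable architectures by *information forks*, and we borrow their word. Our boundary is different, since two agents with incomparable information remain decidable here. Storing counters in the exponents of real variables is standard for hybrid systems [20], where undecidability is also known to survive the removal of equality tests [21].

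| Reference | Setting | Regret exponent | Learnability |
|---|---|---|---|
| [4, 5] | single-agent SSP | at most $1/2$ | always holds |
| [2] | Dec-MASSP, connected network | at most $1/2$ | always holds |
| [1] | Dec-MASSP, any protocol | at least $1/2$ in the worst case | not studied |
| [11, 12] | finite partial monitoring | $0,\ 1/2,\ 2/3,\ 1$ | decidable |
| **This work** | not strongly connected, no fork | every rational in $[1/2,1]$ occurs | decidable |
| **This work** | fork | in $[1/2,1]$, exactly the upper limits of computable sequences | undecidable |

*Table 1: Regret exponents and the problem of deciding sublinear regret.*

## 2 Preliminaries and problem formulation

### 2.1 Notations and preliminaries

Agents $\mathcal N=[n]$ move on a finite set of nodes $\mathcal V$. The global state lies in $\mathcal S=\mathcal V^n$, and each episode runs from $s_{\rm init}$ to a cost-free goal state. Joint actions lie in a finite set $\mathcal A=\prod_i\mathcal A_i$.

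After action $a$ in state $s$, agent $i$ pays a random cost in $\{c_{\min},1\}$ with mean $c_i(s,a)$, where $c_{\min}\in(0,1)$ is rational. The costs and the next state are independent given $(s,a)$. The team cost is $c=\frac1n\sum_ic_i$.

Let $\Pi$ be the finite set of stationary deterministic joint policies, and let $\pi_A$ be the part of $\pi$ belonging to $A\subseteq\mathcal N$. We write $V^\pi$, $V^*$ and $Q^*$ for the usual value functions, $\|\cdot\|$ for the maximum norm, and $x^\pm=\max\{\pm x,0\}$. Implied constants may depend on the class and the network, but not on $K$ or the unknown parameter.

We use three classical facts.

- **(F1)** Counter machines compute every computable function. It is undecidable whether a two-counter machine started with zero counters halts [22].
- **(F2)** The first-order theory of the ordered field of real numbers is decidable, and its definable sets are semialgebraic [23].
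- **(F3)** If $f$ is semialgebraic and $f(\eta)\to0$ as $\eta\downarrow0$, then $f(\eta)=O(\eta^\gamma)$ for some $\gamma>0$ [24].

### 2.2 Problem formulation

**Assumption 1.** There are known rational features $\phi,\psi_i$ and an unknown $\theta\in\Theta=[0,1]^D$ such that
$$\mathbb P_\theta(s'\mid s,a)=\langle\phi(s'\mid s,a),(\theta,1)\rangle,\qquad c_i^\theta(s,a)=\langle\psi_i(s,a),(\theta,1)\rangle .$$
Every $\theta\in\Theta$ gives a valid instance in which every policy in $\Pi$ is proper.

We call this finite description a *class*. The assumption gives an $\epsilon_0>0$ such that, from any state and under any behaviour, the goal is reached within $|\mathcal S|$ steps with probability at least $\epsilon_0$. Indeed, the least such probability is positive by properness and is continuous in $\theta$. Episode lengths therefore have uniformly geometric tails.

**Algorithm.** The network is a directed graph $G$ on $\mathcal N$. Agent $i$ is an *ancestor* of $j$ if there is a directed path from $i$ to $j$, possibly of length zero. Messages are unrestricted. Thus an agent's action may depend on $K$, a shared random seed, all states so far, and the past actions and costs of its ancestors. A strongly connected network is equivalent to a central controller.

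We also consider the *$b$-bit model*, which replaces the links by a public blackboard. For each seed, the final transcript, including authors and times, must lie in a fixed set of size at most $2^b$.

**Performance criteria.** Let $N(s,a)$ count the uses of $(s,a)$ in $K$ episodes. The regret is
$$\mathrm{Reg}_\theta=\mathbb E\sum_{s,a}N(s,a)c^\theta(s,a)-KV^*_\theta(s_{\rm init})=\mathbb E\sum_{s,a}N(s,a)\big(Q^*_\theta(s,a)-V^*_\theta(s)\big).\tag{1}$$
The minimax regret $R_G(K)$ is the infimum over algorithms of $\sup_\theta\mathrm{Reg}_\theta$. We write $R_{\rm cen}(K)$ for its centralized value. A class is *learnable* on $G$ if $R_G(K)=o(K)$. Its *exponent* is
$$\limsup_{K\to\infty}\frac{\log\max\{1,R_G(K)\}}{\log K}.$$

**Definition 1.** Three distinct agents, relabelled $1,2,3$, form a *fork* if neither $2$ nor $3$ is an ancestor of $1$, and neither $1$ nor $3$ is an ancestor of $2$.

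Three agents without links form a fork. So do two agents that report to a third and hear nothing back.

## 3 Our approach

We first construct the hard instances. We then define the obstruction that characterizes learnability when there is no fork. All lemmas are proved in Appendix D.

### 3.1 Construction of hard-to-learn instances

A counter machine $M$ has $m\ge1$ counters, initially zero, and a finite state set $\mathcal Q$ containing $q_0$ and $q_{\rm halt}$. In each step it reads its state $q$ and the set $Z\subseteq[m]$ of zero counters. These determine a new state $q'$ and increments $\delta\in\{-1,0,1\}^m$, with $\delta_r\ge0$ for $r\in Z$. In $q_{\rm halt}$ it idles. Let $q_t$ and $\nu_r(t)\le t$ be the state and counter values at time $t$.

For an integer $k\ge1$ we define a class $\mathcal C(M,k)$. Its parameter is $\theta=(x,y,z,p)$, where $x=(x_0,\dots,x_m)$, $y=(y_0,\dots,y_m)$, and $z,p$ are scalars. Thus $D=2m+4$. An agent has *load* $\ell$ if its cost is $1$ with probability $\ell$ and $1/2$ otherwise. Unspecified loads are zero.

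**Transitions and observations.** The agents move together, regardless of their actions. States in which they are apart are unreachable and lead directly to the goal.

1. After the initial node they pass $D$ *probe* nodes, one for each coordinate of $\theta$. At a probe, agent 3's load is that coordinate. Agent 1 has the same load at the probes of $x$, and agent 2 at the probes of $y$.
2. They then climb a *ladder* of $k$ nodes. Each is entered from the preceding node with probability $p$, and otherwise the episode ends. At the top, agents 1 and 2 have load $z$, and the episode then ends.

**Tests.** Actions matter only at the initial node. There, agent $i\in\{1,2\}$ chooses a set $U_i\subseteq\mathcal Q$ and a bit $\sigma_i$. A *test* consists of a failure condition on these actions and a *margin* depending on $\theta$.

- The *start test* fails if $q_0\notin U_1$. Its margin is
$$\mu^{\rm start}(x)=\min\big\{\tfrac1{16}-x_0,\ \ \tfrac1{16}-|x_r-\tfrac12|\ (r\in[m])\big\}.$$
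- For each rule $(q,Z)\mapsto(q',\delta)$, the *step test* fails if $q\in U_1$ and $q'\notin U_2$. Its margin is
$$\mu^{\rm step}_{q,Z}(x,y)=\min\big\{\tfrac{x_0}4-y_0,\ \ \tfrac{x_0}4-|y_r-2^{-\delta_r}x_r|\ (r\in[m]),\ \ x_r-\tfrac38\ (r\in Z),\ \ \tfrac38-x_r\ (r\in[m]\setminus Z)\big\}.$$
- For each $q$ and $\sigma\in\{0,1\}$, the *guess test* fails if $q\in U_1$ and $\sigma_1\ne\sigma$. Its margin is
$$\mu^{\rm guess}_{q,\sigma}(x,z,p)=\min\big\{x_0,\ \ \tfrac14-|z-\sigma|,\ \ p-\tfrac{x_1}2\big\},$$
with the last term omitted when $q=q_{\rm halt}$.

The set $\mathcal E$ consists of these tests and their mirror images, obtained by exchanging $(x,U_1,\sigma_1)$ with $(y,U_2,\sigma_2)$. Let $f_e\in\{0,1\}$ indicate that test $e$ fails. Each margin has the form $\mu_e=\min_j\lambda_{e,j}$, with finitely many affine functions $\lambda_{e,j}$ satisfying $|\lambda_{e,j}|\le3$ on $\Theta$.

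**The cost of agent 3.** For each test, agent 3 chooses an index $j_e$ and a bit $u_e$. Put $I_e=\max\{u_e,f_e\}$. Its load at the initial node is
$$\frac12+\frac1{12|\mathcal E|}\sum_{e\in\mathcal E}I_e\,\lambda_{e,j_e}(\theta)\in\Big[\frac14,\frac34\Big].$$
For each joint action this is affine in $\theta$, so Assumption 1 holds. Agent 3 is *greedy for $\hat\theta$* if each $j_e$ minimizes $\lambda_{e,j}(\hat\theta)$ and $u_e=\mathbf 1\{\mu_e(\hat\theta)<0\}$.

### 3.2 Regret and computation in these instances

The first lemma says that failing a test costs the positive part of its margin.

**Lemma 1.** Let $\kappa=1/(24n|\mathcal E|)$ and $\xi_e=I_e\lambda_{e,j_e}(\theta)+\mu_e(\theta)^-$. The regret of an episode, given its actions, is $\kappa\sum_e\xi_e$, and
$$\xi_e\ge I_e\,\mu_e(\theta)^++(1-I_e)\,\mu_e(\theta)^-\ge f_e\,\mu_e(\theta)^+.$$
If agent 3 is greedy for $\hat\theta$, then $\xi_e\le f_e\,\mu_e(\theta)^++O(\|\hat\theta-\theta\|)$.

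Call $(q_0,x)$ *certified at depth $0$* if $\mu^{\rm start}(x)>0$. Call $(q',y)$ *certified at depth $t+1$* if $\mu^{\rm step}_{q,Z}(x,y)>0$ for some $(q,x)$ certified at depth $t$ and some rule $(q,Z)\mapsto(q',\delta)$.

**Lemma 2.** If $(q,x)$ is certified at depth $t$, then $q=q_t$, $x_0<4^{-t}/16$, and $|2^{\nu_r(t)}x_r-\frac12|<\frac18$ for all $r\in[m]$.

**Lemma 3.** For each $t$ there are points $x^0,\dots,x^t\in[0,1]^{m+1}$ with the following properties.

(a) The start margin at $x^0$ is $2^{-t-5}$.

(b) For $h<t$, the step margin at $(x^h,x^{h+1})$ of the rule used at time $h$ is $2^{-h-t-7}$.

(c) For both bits $\sigma$, we have $\mu^{\rm guess}_{q_t,\sigma}(x^t,\sigma,p)=2^{-2t-5}$, provided that $p=2^{-\nu_1(t)-1}$ or $q_t=q_{\rm halt}$.

**Why should the regret follow the machine?** Agent 1 learns $x$ and agent 2 learns $y$, and neither can learn the other's block. To pass the start and step tests whatever the other block is, they must in turn accept every configuration of the run. At depth $t$, one of them must then guess $z$, with about $4^{-t}$ at stake. That agent may have to wait about $2^{k\nu_1(t)}$ episodes for its first observation of $z$. Agent 3 observes $z$ in every episode but cannot pass it on.

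### 3.3 Traps

Now consider an arbitrary class and network. In each episode, agent $i$ can record a vector $Y_i$ consisting of:

- its total cost;
- for each non-goal $s$, its cost at the first visit to $s$, or zero if there is no visit;
- for each non-goal $s$ and each $s'$, the indicator that $s$ is visited and the first visit is followed by $s'$.

Let $F_i^\theta(\pi)$ be the mean of $Y_i$ under $\pi\in\Pi$. Its entries are obtained by solving the linear systems of absorbing Markov chains, so they are continuous rational functions on $\Theta$. The same is true of $V^\pi_\theta$. Define
$$\Delta_\theta(\pi)=V^\pi_\theta(s_{\rm init})-V^*_\theta(s_{\rm init}),$$
$$d_A(\theta,\theta')=\max\big\{\|F_i^\theta(\pi)-F_i^{\theta'}(\pi')\|:\ i\in A,\ \pi_A=\pi'_A\big\}.$$
If $d_A(\theta,\theta')=0$, the agents in $A$ cannot tell the two parameters apart, and the other agents cannot signal to them through actions.

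A set of agents is *closed* if no edge of $G$ enters it. An *ordering* is a maximal chain $\emptyset=B_0\subset B_1\subset\dots\subset B_L=\mathcal N$ of closed sets. Each step adds one strongly connected component.

**Definition 2.** For $\eta\ge0$, an *$\eta$-trap* assigns to each $\pi\in\Pi$ a parameter $\theta^\pi$ and an ordering $(B^\pi_l)$, subject to the following condition. Whenever $1\le l\le L$ and $\pi'$ agrees with $\pi$ on $B^\pi_{l-1}$,
$$B_l^{\pi'}=B_l^\pi\qquad\text{and}\qquad d_A(\theta^\pi,\theta^{\pi'})\le\eta\ \text{ for some closed }A\supseteq B^\pi_l .$$
Let $W(\eta)$ be the maximum of $\min_\pi\Delta_{\theta^\pi}(\pi)$ over all $\eta$-traps.

A trap chooses a bad parameter for each policy without warning any agent before it commits. Constant assignments are $0$-traps, with $A=\mathcal N$. Hence $W(\eta)\ge0$ is well defined, and the maximum is attained by compactness.

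## 4 Theoretical results

Our first theorem determines the regret of the instances above.

**Theorem 1 (Regret of the machine instances).** Suppose agents $1,2,3$ form a fork in $G$. The class $\mathcal C(M,k)$ has $R_{\rm cen}(K)=\Theta(\sqrt K)$. If $M$ halts, then $R_G(K)=\Theta(K)$. Otherwise,
$$R_G(K)=\Theta\big(\sqrt K+\rho(K)\big),\qquad\text{where}\quad\rho(K)=\sup_{t\ge0}\,4^{-t}\min\{K,2^{k\nu_1(t)}\}.$$
For every $n\ge3$ and $b\ge0$, the same conclusions hold in the $b$-bit model for an explicit class $\mathcal C_b(M,k)$ with one more parameter.

Our main result locates the boundary of decidability.

**Theorem 2 (Network dichotomy).** Fix a directed graph $G$.

(a) Suppose $G$ has no fork. If $W(0)>0$, then $R_G(K)=\Theta(K)$. If $W(0)=0$, then $R_G(K)=O(K^{1-\varepsilon})$ for some $\varepsilon>0$. An algorithm decides from the features which case holds.

(b) Suppose $G$ has a fork. No algorithm distinguishes classes with $R_G(K)=\Theta(\sqrt K)$ from classes with $R_G(K)=\Theta(K)$, even when $D=8$ and there are eleven nodes.

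The third theorem gives the separation asked for in [1] and shows how large it can be.

**Theorem 3 (Regret exponents).**

(a) Suppose $G$ is not strongly connected. For every rational $\alpha\in[1/2,1]$, some class has $R_G(K)=\Theta(K^\alpha)$ and $R_{\rm cen}(K)=O(\sqrt K)$.

(b) Suppose $G$ has a fork. A number $\alpha\in[1/2,1]$ is the exponent of some class if and only if $\alpha=\limsup_j\alpha_j$ for a computable sequence of rationals $\alpha_j$. The class can be chosen with $R_{\rm cen}(K)=\Theta(\sqrt K)$. If the sequence converges, it can also be chosen with $R_G(K)=K^{\alpha+o(1)}$.

**Remark 1.** For example, three silent agents with rational features can have minimax regret $K^{1/\sqrt2+o(1)}$. Theorem 2(b), applied to a machine that searches for a contradiction in ZFC, gives another example. If ZFC is consistent, this class is learnable but ZFC cannot prove it.

**Remark 2.** By the last sentence of Theorem 1, undecidability and the existence statements of Theorem 3(b) also hold under any fixed bit budget.

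## 5 Outline of proofs

### 5.1 Proof sketch of Theorem 1

For the lower bound, we run an algorithm on $t+3$ parameters built from Lemma 3, with common randomness. Until the top of the ladder is reached, at least one of these runs fails a test in every episode. The reciprocals of the margins sum to $O(4^t)$, which gives the term $\rho(K)$.

For the upper bound, each agent plays the states certified by its own estimate. Start and step tests then cost only the estimation error, and Lemma 2 bounds the cost of wrong guesses. In the $b$-bit model, an extra task uses up the entire budget. The details are in Appendix A.

### 5.2 Proof sketch of Theorem 2

We extract a stationary policy $\hat\pi$ from any run. For each visited state $s$, choose one visit uniformly at random and let $\hat\pi(s)$ be the joint action taken then. Elsewhere use a fixed default.

**Lemma 4.** For each $\theta$ and $\epsilon>0$ there is $c_0>0$ such that, for all large $K$ and all algorithms,
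$$\mathrm{Reg}_\theta\ge c_0K\big(\mathbb P_\theta(\Delta_\theta(\hat\pi)>0)-\epsilon\big).$$

**Lemma 5.** If $A\ne\emptyset$ is closed and $d_A(\theta,\theta')=0$, then for every algorithm $\hat\pi_A$ has the same law under $\theta$ and $\theta'$.

These lemmas show that $W(0)>0$ forces linear regret on any network. For the converse, the agents estimate their tables $F_i$ and spread them over all links and detectable signalling channels. A small value of $W$ then gives a good strategy in a game in which the components commit one at a time. The next lemma lets the agents implement that strategy.

**Lemma 6.** Suppose $G$ has no fork. Either its strongly connected components are totally ordered by reachability, or exactly one pair $C,C'$ is incomparable and every other component reaches both.

In the second case, either one of $C,C'$ learns all the tables, or the team cost is nearly additive between them. The details are in Appendix B.

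### 5.3 Proof sketch of Theorem 3

Part (a) needs only a ladder. For part (b), we apply Theorem 1 to a machine whose first counter grows at a prescribed rate.

**Lemma 7.** For every computable sequence of rationals $r_j\in[0,1]$, there is a non-halting counter machine for which $\nu_1(t)/t$ has the same upper and lower limits as $r_j$.

No other exponent in $[1/2,1]$ occurs, because $R_G(K)$ can be computed to within a constant for each $K$. The details are in Appendix C.

## 6 Discussion

The agreement at $\sqrt K$ between single-agent and decentralized SSPs depends on every agent being able to reach every other. Without this, intermediate rates fill the range from $\sqrt K$ to $K$ densely. With a fork, no decidable condition on the features can characterize learnability, so the observability conditions of partial monitoring have no decidable analogue.

Our results concern the dependence on $K$, and the constants can be very large. The hard instances are designed for the proofs, with action sets exponential in the size of the machine. In the $b$-bit model, the class depends on $b$.

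Two questions remain open. Is the exponent always rational and computable on networks without a fork? Does Theorem 2(a) extend to classes with improper policies?

## Appendix

## A Proof of Theorem 1

Throughout, estimates in episode $\tau$ are empirical loads at the probes of earlier episodes, and are zero for $\tau=1$. They lie in the unit cube and have expected error $O(\tau^{-1/2})$.

### A.1 Centralized regret

Play $U_1=U_2=\mathcal Q$ and $\sigma_1=\sigma_2=\mathbf 1\{\hat z>1/2\}$, with agent 3 greedy for $\hat\theta$. Every failed test has negative margin at $\hat\theta$. Margins are Lipschitz, so Lemma 1 bounds the regret of the episode by $O(\|\hat\theta-\theta\|)$. The total is $O(\sqrt K)$.

For the lower bound, take two parameters that have $x_r=1/2$ for $r\in[m]$ and differ only in $x_0=\frac1{16}\mp\gamma$, where $\gamma\le1/32$. The start margin is $\pm\gamma$. By Lemma 1 for this test, an episode has regret at least $\kappa\gamma I_e$ under the first parameter and $\kappa\gamma(1-I_e)$ under the second.

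The loads that differ between the two parameters lie in $[1/32,3/4]$ and differ by $O(\gamma)$. The KL divergence between the two runs is therefore $O(K\gamma^2)$. Take $\gamma$ to be a small constant times $K^{-1/2}$. By Pinsker's inequality the total variation distance is at most $1/2$, so the two regrets sum to at least $\kappa\gamma K/2=\Omega(\sqrt K)$. This lower bound also applies to decentralized algorithms.

### A.2 Lower bound on a fork

Fix $t$. If $q_t=q_{\rm halt}$, put $p=0$ and $K'=K$. Otherwise put $p=2^{-\nu_1(t)-1}$ and $K'=\min\{K,2^{k\nu_1(t)}\}$.

Couple the runs for all parameters with this value of $p$ through a common $\omega$. It consists of the seed and independent uniform variables that generate the transitions and costs. The state sequence depends only on $\omega$. Let $E$ be the event that the top of the ladder is not reached in the first $K'$ episodes. Then $\mathbb P(E)\ge1-K'p^k\ge1/2$.

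The ancestors of agent 1 form a closed set that excludes agents 2 and 3. All its members other than agent 1 have constant costs. So on $E$, agent 1's actions in the first $K'$ episodes are functions of $(\omega,x)$. Likewise, agent 2's actions are functions of $(\omega,y)$.

Let the *owner* of an index $h$ be agent 1 if $h$ is even and agent 2 if $h$ is odd. Agent 1 *holds* the block $x$, and agent 2 holds $y$. With the points of Lemma 3, consider the following $t+3$ parameters, each paired with a test.

- Agent 1 holds $x^0$. The test is its start test.
- For each $h<t$, the owner of $h$ holds $x^h$ and the other agent holds $x^{h+1}$. The test is the step test from the owner of $h$, for the rule used at time $h$.
- For each $\sigma\in\{0,1\}$, the owner of $t$ holds $x^t$ and $z=\sigma$. The test is that agent's guess test for $(q_t,\sigma)$.

Unspecified blocks equal $x^0$, and $z=0$ where unspecified. Denote these parameters by $\theta_v$ and the margins of their tests by $\gamma_v$. By Lemma 3,
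$$\sum_v\gamma_v^{-1}=2^{t+5}+2^{t+7}(2^t-1)+2^{2t+6}\le192\cdot4^t.\tag{2}$$

Fix $\omega\in E$ and an episode $\tau\le K'$. Let $U^h$ be the set played in this episode by the owner of $h$ when it holds $x^h$. One of three cases occurs.

1. We have $q_0\notin U^0$, and the start test fails.
2. For some $h<t$ we have $q_h\in U^h$ and $q_{h+1}\notin U^{h+1}$, and a step test fails.
3. We have $q_t\in U^t$. The owner's bit does not depend on $z$, so one of the two guess tests fails at its parameter.

Lemma 1 now gives $\sum_v\mathrm{Reg}_{\theta_v}/\gamma_v\ge\kappa K'/2$. By (2),
$$R_G(K)\ge\frac{\kappa}{384}\,4^{-t}K'.$$
If $M$ halts, this is $\Omega(K)$, which matches the trivial upper bound. Otherwise, taking the supremum over $t$ gives $\Omega(\rho(K))$.

### A.3 Upper bound when $M$ does not halt

The algorithm sends no messages. Agent 3 is greedy for its own estimate of $\theta$. Agent 1 plays
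$$U_1=\{q:(q,\hat x)\text{ is certified at some depth}\}.$$
It takes $\sigma_1$ to be the majority of its Bernoulli samples of $z$ from the top of the ladder, breaking ties arbitrarily. Agent 2 does the same with $\hat y$.

Put $\tilde\theta=(\hat x,\hat y,z,p)$. By Lemma 1 and the Lipschitz property, the regret is at most $O(\sqrt K)$ plus the expected sum of $\kappa f_e\,\mu_e(\tilde\theta)^+$ over all episodes and tests. By the definition of certification, start and step tests contribute nothing to this sum.

Suppose agent 1's guess test $(q,\sigma)$ fails and has positive margin at $\tilde\theta$. Then $(q,\hat x)$ is certified at some depth $t$. Lemma 2 gives $q=q_t\ne q_{\rm halt}$, and hence
$$p>\hat x_1/2>2^{-\nu_1(t)-3},\qquad\mu_e(\tilde\theta)\le\hat x_0<4^{-t},\qquad|z-\sigma|<\tfrac14 .$$
Let $t^*$ be the least $t$ with $p>2^{-\nu_1(t)-3}$. If there is none, or if $|z-\sigma|\ge1/4$, the test contributes nothing. Otherwise it contributes at most $4^{-t^*}\,\mathbb P(\sigma_1\ne\sigma)$ per episode.

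Before episode $\tau$, the agent has $N\sim\mathrm{Bin}(\tau-1,p^k)$ samples of $z$. Hoeffding's inequality gives
$$\mathbb P(\sigma_1\ne\sigma)\le\mathbb E\,e^{-N/8}\le e^{-(\tau-1)p^k/9}.$$
The total contribution of the test is therefore at most
$$4^{-t^*}\min\{K,\,1+9p^{-k}\}\le10\cdot8^k\rho(K).$$
Agent 2 is symmetric, so $R_G(K)=O(\sqrt K+\rho(K))$.

### A.4 A fixed bit budget

Let $J=2^b$ and $w_a=(a-\frac12)/J$ for $a\in[J]$. To form $\mathcal C_b(M,k)$, add a coordinate $w$ whose probe is seen only by agent 3. Agents 1 and 2 each also name a *label* in $[J]$. For each of these agents and each $a\in[J]$, add a test with margin $\frac1{4J}-|w-w_a|$ that fails if the agent does not name $a$.

At most one label has positive margin. Hence Lemma 1 and Section A.1 still apply, with the nearest label being named.

For the upper bound, agent 3 writes the label nearest to $\hat w$ after $\lceil\sqrt K\rceil$ episodes, and the others name it from then on. If some label has positive margin, the written label differs from it with probability at most $2e^{-\sqrt K/(8J^2)}$. The new tests thus cost $O(\sqrt K)$.

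For the lower bound, keep the notation of Section A.2. Let $\mathcal P$ be the set of parameters with the chosen $p$ and with
$$x,y\in\{x^0,\dots,x^t\},\qquad z\in\{0,1\},\qquad w\in\{w_1,\dots,w_J\}.$$
Call $\omega$ *faithful* if, for every parameter in $\mathcal P$, each of agents 1 and 2 names the correct label in more than half of the first $K'$ episodes.

Suppose first that $\omega$ is unfaithful with probability above $1/4$. Then some parameter in $\mathcal P$ has regret at least $\kappa K'/(32J|\mathcal P|)$. Since $|\mathcal P|\le2J(t+1)^2\le2J\cdot4^t$, this is $\Omega(4^{-t}K')$, uniformly in $t$.

Otherwise the faithful $\omega\in E$ have probability at least $1/4$. Fix one of them. Agent 1's actions in the first $K'$ episodes, and hence its majority label, are functions of $x$ and the transcript. For each $x$, all $J$ labels occur as $w$ varies, and there are at most $J$ transcripts. So exactly one transcript produces label $1$.

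Among the parameters in $\mathcal P$ with $w=w_1$, the transcript is therefore determined by $x$. By symmetry it is also determined by $y$. Since $(x,y)$ ranges over a product set, the transcript is constant. On these parameters, agent 1's actions again depend only on $x$, and agent 2's only on $y$. The argument of Section A.2 applies with $w=w_1$ and with probability $1/4$ in place of $1/2$. ∎

## B Proof of Theorem 2

Part (b) follows from Theorem 1 with $m=2$ and $k=1$. This class has $D=8$ and eleven nodes. If $M$ does not halt, then $\nu_1(t)\le t$ gives $\rho(K)\le1$, so $R_G(K)=\Theta(\sqrt K)$. If $M$ halts, then $R_G(K)=\Theta(K)$. Now apply (F1).

For part (a), note that $W$ has a first-order definition that can be written down from the features. By (F2), $W$ is semialgebraic and the condition $W(0)=0$ is decidable. The function $W$ is nondecreasing. A sequence of $\eta$-traps with $\eta\to0$ has a subsequence converging to a $0$-trap, so $W(\eta)\to W(0)$. By (F3),
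$$W(0)=0\quad\Longrightarrow\quad W(\eta)=O(\eta^\gamma)\ \text{ for some }\gamma\in(0,1].\tag{3}$$

### B.1 Linear regret when $W(0)>0$

Take a $0$-trap with $\Delta_{\theta^\pi}(\pi)>0$ for all $\pi$, and fix an algorithm. Let $[\pi]_l$ be the set of policies that agree with $\pi$ on $B_l^\pi$. By Definition 2, these sets partition $\Pi$ for each $l$, and each partition refines the previous one.

All members of a cell of level $l-1$ have the same set $B_l$. By Lemma 5, their parameters give $\hat\pi_{B_l}$ the same law. Hence the sum
$$S_l=\sum_{\text{cells }[\pi]_l}\mathbb P_{\theta^\pi}\big(\hat\pi\in[\pi]_l\big)$$
does not depend on the representatives chosen. Summing within each cell of level $l-1$ gives $S_l=S_{l-1}$. Since $S_0=1$ and the cells of level $L$ are singletons,
$$\sum_{\pi\in\Pi}\mathbb P_{\theta^\pi}(\hat\pi=\pi)=1 .$$
So for some $\pi$, the policy $\hat\pi$ is suboptimal under $\theta^\pi$ with probability at least $1/|\Pi|$. Apply Lemma 4 with $\epsilon=1/(2|\Pi|)$ to these finitely many parameters. It gives $R_G(K)=\Omega(K)$. The bound $O(K)$ holds because expected episode lengths are bounded.

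### B.2 Estimating and spreading the tables

Now assume $W(0)=0$, and put $\eta=K^{-1/5}$. A *block* consists of $\lceil\eta^{-4}\rceil$ episodes under one joint policy. It is *accurate* if every agent's empirical mean of $Y_i$ is within $\eta/2$ of its expectation. By Chebyshev's inequality, a block is inaccurate with conditional probability $O(\eta^2)$.

We use $O(\log(1/\eta))$ blocks, so all are accurate with probability $1-O(\eta)$. We describe the algorithm on this event. An agent whose data do not fit the description acts arbitrarily.

**Estimation.** The team plays one block of each $\pi\in\Pi$. Agent $i$ rounds its empirical means to the nearest multiples of $\eta$. This gives a table $\hat F_i$ within $\eta$ of $F^\theta_i$.

Call a profile $\hat F=(\hat F_i)_i$ of rounded tables *feasible* if it is within $\eta$ of $(F^{\theta'}_i)_i$ for some $\theta'\in\Theta$. There are finitely many feasible profiles, and each can be written with $O(\log(1/\eta))$ bits.

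A *switch of agent $i$* is a pair of policies that differ only in agent $i$'s component. Form a graph $H$ from $G$ by adding the edge $i\to j$ whenever some switch $(\pi,\pi')$ of $i$ satisfies
$$\|\hat F_j(\pi)-\hat F_j(\pi')\|>4\eta.\tag{4}$$
The edges into $j$ are determined by $\hat F_j$.

**Spreading.** To send a bit, agent $i$ uses one block for each of its switches $(\pi,\pi')$, on a fixed schedule. The other agents play their common components, and $i$ plays $\pi_i$ or $\pi'_i$ according to the bit. An agent $j$ for which (4) holds decodes the bit correctly, because its empirical mean is within $3\eta/2$ of the right entry of $\hat F_j$.

In each of $n$ rounds, every agent sends all the tables it has, both in this way and over its links. Afterwards each agent has exactly the tables of its ancestors in $H$.

### B.3 A sequential game

For a feasible profile, let $\hat V(\pi)$ be the average over agents of the total-cost entry of $\hat F_i(\pi)$. Put $\hat\Delta=\hat V-\min\hat V$. Then $|\hat\Delta-\Delta_{\theta'}|\le2\eta$ for every $\theta'$ that witnesses feasibility.

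Consider the following finite game of perfect information, with rounds $l=1,\dots,L$.

1. The adversary chooses the next set $B_l$ of an ordering. It reveals the set $A_l$ of all ancestors of $B_l$ in $H$, together with their tables. Everything revealed so far must be consistent with some feasible profile.
2. The team chooses the policies of the agents in $B_l\setminus B_{l-1}$.

At the end, the whole profile is revealed and the team pays $\hat\Delta(\pi)$. Let $\mathrm{val}$ be the value of this game. We claim that
$$\mathrm{val}\le W\big((4n+2)\eta\big)+2\eta.\tag{5}$$

Fix an optimal pure strategy for the adversary. For each $\pi$, let the team answer with the components of $\pi$, whatever is revealed. This play produces an ordering $(B^\pi_l)$ and a feasible profile. Let $\theta^\pi$ witness its feasibility. Then $\Delta_{\theta^\pi}(\pi)\ge\mathrm{val}-2\eta$.

If $\pi'$ agrees with $\pi$ on $B^\pi_{l-1}$, the two plays coincide through the adversary's move in round $l$. They thus share $B_l$, $A_l$, and the tables on $A_l$. No edge of $H$ enters $A_l$, so $A_l$ is closed. For the same reason, changing the policy of one agent outside $A_l$ changes an entry of these tables by at most $4\eta$. Therefore $d_{A_l}(\theta^\pi,\theta^{\pi'})\le4n\eta+2\eta$. We have built a $(4n+2)\eta$-trap, which proves (5).

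### B.4 Implementing the strategy

Fix an optimal pure strategy for the team in this game, and apply Lemma 6.

**Totally ordered components.** Every agent in $B_l$ reaches every agent in the $l$-th component. So each member of that component has all the tables revealed up to round $l$, and it can compute its move. The resulting policy has $\hat\Delta\le\mathrm{val}$.

**One incomparable pair $C,C'$.** Let $B$ be the set of remaining agents. There are two orderings, and both begin with the components of $B$ in the same order. On the actual profile, let the strategy produce $\pi$ when $C$ precedes $C'$, and $\pi'$ in the other order. Then $\pi_B=\pi'_B$, and both policies have $\hat\Delta\le\mathrm{val}$.

As before, each agent in $B$ can compute its part of $\pi_B$. Also $C$ can compute $\pi_C$, and $C'$ can compute $\pi'_{C'}$. Call a component *informed* if it has all the tables. The team plays
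$$\begin{cases}\pi&\text{if $C'$ is informed},\\ \pi'&\text{if $C$ is informed and $C'$ is not},\\ \pi''=(\pi_B,\pi_C,\pi'_{C'})&\text{if neither is informed}.\end{cases}$$
This rule can be implemented. An informed component can compute everything, an uninformed $C$ always plays $\pi_C$, and an uninformed $C'$ always plays $\pi'_{C'}$.

In the third case, no edge of $H$ leaves $C$, since such an edge would make $C'$ informed. Likewise no edge leaves $C'$. Put $\pi'''=(\pi_B,\pi'_C,\pi_{C'})$. Every agent $i$ lies outside $C$ or outside $C'$, and changing the policies of that component moves $\hat F_i$ by at most $4n\eta$. Hence
$$\|\hat F_i(\pi'')+\hat F_i(\pi''')-\hat F_i(\pi)-\hat F_i(\pi')\|\le8n\eta .$$
Averaging the total-cost entries over $i$ and using $\hat\Delta(\pi''')\ge0$ gives $\hat\Delta(\pi'')\le2\,\mathrm{val}+8n\eta$.

In all cases, (3) and (5) show that the chosen policy has $\Delta_\theta=O(\eta^\gamma)$. The team uses it in all remaining episodes. Adding the cost of the blocks and of the inaccurate event,
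$$R_G(K)=O\big(\eta^{-4}\log(1/\eta)+K\eta+K\eta^\gamma\big)=O\big(K^{1-\gamma/5}\log K\big).\qquad\blacksquare$$

## C Proof of Theorem 3

### C.1 Part (a)

Relabel the agents so that 2 is not an ancestor of 1. Write $\alpha=1-l/k$ with integers $k\ge1$ and $0\le2l\le k$. The parameter is $(p,z)$.

The agents move together along nodes $v_0,\dots,v_k$. At each step they advance with probability $p$, and otherwise the episode ends. It also ends after $v_k$. At $v_l$, agent 1 chooses a bit $\sigma$ and agent 2 has load $|z-\sigma|$, which is affine in $z$ for each $\sigma$. At $v_k$, agent 1 has load $z$. All other loads are zero. A wrong bit has regret $|2z-1|/(2n)$.

By Hoeffding's inequality, a majority vote on $N$ samples of $z$ has expected regret $O((N+1)^{-1/2})$ per decision. A central controller gets a sample from agent 2's cost after each decision, so $R_{\rm cen}(K)=O(\sqrt K)$.

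Agent 1 alone has $N\sim\mathrm{Bin}(\tau-1,p^k)$ samples before episode $\tau$, and $\mathbb E[1/(N+1)]\le1/(\tau p^k)$. By Jensen's inequality, its regret is at most a constant times
$$p^l\min\big\{K,\sqrt{K/p^k}\big\}\le p^lK^{1-2l/k}\big(K/p^k\big)^{l/k}=K^\alpha .$$
The case $p=0$ is immediate.

For the lower bound, take $p=(2K)^{-1/k}$ and couple the runs for $z=0$ and $z=1$. In each episode, with probability at least $p^l/2$, node $v_l$ is reached and $v_k$ has never been visited. Agent 1 then chooses the same bit in both runs, and it is wrong in one of them. The two regrets sum to $\Omega(Kp^l)=\Omega(K^\alpha)$.

### C.2 Part (b): existence

For $\alpha=1$, use a halting machine. Otherwise choose a rational $\bar\alpha\in(\alpha,1)$ and clip the $\alpha_j$ to $[1/2,\bar\alpha]$. Take an integer $k\ge2/(1-\bar\alpha)$, and apply Lemma 7 to $r_j=2/(k(1-\alpha_j))$. The resulting machine satisfies
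$$\limsup_t\frac{\nu_1(t)}t=\beta:=\frac2{k(1-\alpha)} .$$
By Theorem 1 and $\alpha\ge1/2$, it suffices to estimate $\rho$.

For $\beta'>\beta$ we have $\nu_1(t)\le\beta't+O(1)$. Put $a=2/(k\beta')\in(0,1)$. Then
$$4^{-t}\min\{K,2^{k\nu_1(t)}\}\le4^{-t}K^{1-a}2^{ak\nu_1(t)}=O(K^{1-a}).$$
Letting $\beta'\downarrow\beta$ gives $\rho(K)\le K^{\alpha+o(1)}$.

Conversely, take times $t$ along which $\nu_1(t)/t\to\beta$, and put $K=2^{k\nu_1(t)}$. Then $\rho(K)\ge4^{-t}K=K^{\alpha-o(1)}$, so the exponent is $\alpha$.

If the sequence converges, then $\nu_1(t)/t\to\beta$. For $0<\beta'<\beta$, take $t=\lceil\log_2K/(k\beta')\rceil$. This gives $\rho(K)\ge\frac14K^{1-2/(k\beta')}$ for every large $K$. Hence $R_G(K)=K^{\alpha+o(1)}$.

### C.3 Part (b): necessity

Fix a class. From the geometric tails, we can compute for each $K$ a number $T$ such that the expected cost incurred after the first $T$ steps of the run is at most $1$, for all algorithms and parameters.

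Over $T$ steps there are finitely many deterministic algorithms, and every algorithm is a mixture of them. The truncated cost of each is a polynomial in $\theta$ with rational coefficients. The truncated minimax regret therefore has an explicit first-order definition. By (F2), we can compute a rational number within $2$ of $R_G(K)$.

This error changes $\log\max\{1,R_G(K)\}/\log K$ by $O(1/\log K)$. Approximating the ratio to within $1/K$ gives a computable sequence of rationals whose upper limit is the exponent. ∎

## D Proofs of intermediate lemmas

### D.1 Proof of Lemma 1

The only part of an episode's expected team cost that depends on the actions is $\kappa\sum_eI_e\lambda_{e,j_e}(\theta)$. The lower bounds on $\xi_e$ follow from $\lambda_{e,j_e}\ge\mu_e$ and $I_e\ge f_e$.

If agent 3 is greedy for $\hat\theta$, then
$$I_e\lambda_{e,j_e}(\hat\theta)+\mu_e(\hat\theta)^-=f_e\,\mu_e(\hat\theta)^+ .$$
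With the actions fixed, both sides are Lipschitz in the parameter. This gives the upper bound on $\xi_e$.

Finally, take $U_1=U_2=\mathcal Q$ and $\sigma_1=\sigma_2=\mathbf 1\{z>1/2\}$, with agent 3 greedy for $\theta$. No test with positive margin fails, so every $\xi_e$ is zero. This action is therefore optimal, and $\kappa\sum_e\xi_e$ is the regret. ∎

### D.2 Proof of Lemma 2

We prove the statement by induction on $t$, with $1/8$ replaced by the smaller bound $(2-2^{-t})/16$. Depth $0$ is immediate.

Suppose the claim holds for $(q,x)$ at depth $t$, and $\mu^{\rm step}_{q,Z}(x,y)>0$. If $\nu_r(t)=0$ then $x_r>3/8$, and otherwise $x_r<5/16$. So $Z$ is the true set of zero counters, and the rule is the one used at time $t$. Hence $q'=q_{t+1}$ and $y_0<x_0/4<4^{-t-1}/16$. Moreover,
$$\big|2^{\nu_r(t+1)}y_r-2^{\nu_r(t)}x_r\big|=2^{\nu_r(t+1)}\big|y_r-2^{-\delta_r}x_r\big|<2^{t+1}\cdot\frac{4^{-t-1}}{16}=\frac{2^{-t-1}}{16}.$$
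Adding this to the previous error completes the induction. ∎

### D.3 Proof of Lemma 3

For $0\le h\le t$, take
$$x^h_0=\tfrac1{16}\,4^{-h}\big(1-2^{h-t-1}\big),\qquad x^h_r=2^{-\nu_r(h)-1}\quad(r\in[m]).$$
For (a), we have $\frac1{16}-x^0_0=2^{-t-5}$, and the other terms equal $1/16$.

For (b), the first term is $x_0^h/4-x_0^{h+1}=2^{-h-t-7}$. The counter updates are exact, so their terms equal $x^h_0/4$, which is larger. The zero-test terms are at least $1/8$.

For (c), we have $x^t_0=2^{-2t-5}$ and the second term is $1/4$. The last term, if present, is $2^{-\nu_1(t)-2}\ge2^{-t-2}$. ∎

### D.4 Proof of Lemma 4

Let $N(s)=\sum_aN(s,a)$ and $\gamma=\epsilon/(2|\mathcal S||\mathcal A|)$, assuming $\epsilon\le1$. Given the run, $\hat\pi(s)=a$ with probability $N(s,a)/N(s)$ for each visited $s$. So with probability at least $1-\epsilon/2$, every non-goal state satisfies $N(s,\hat\pi(s))\ge\gamma N(s)$.

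Let $p_0$ be the least positive transition probability under $\theta$. Generate the successors of each pair $(s,a)$ from its own i.i.d. sequence. By the law of large numbers there is an $N_0$, independent of the algorithm, for which the following holds with probability at least $1-\epsilon/2$. For every pair and every $N\ge N_0$, each possible successor appears at least $p_0N/2$ times among the first $N$ terms.

Put $\beta=(\gamma p_0/2)^{|\mathcal S|}$ and assume $\beta K\ge N_0$. We have $N(s_{\rm init})\ge K$. On the two events above, induction along a shortest path gives $N(s,\hat\pi(s))\ge\beta K$ for every non-goal state $s$ reachable under $\hat\pi$.

If $\Delta_\theta(\hat\pi)>0$, one of these states has $Q^*_\theta(s,\hat\pi(s))>V^*_\theta(s)$. The lemma follows from (1), with $c_0$ equal to $\beta$ times the least positive value of $Q^*_\theta-V^*_\theta$. If there is no positive value, the statement is trivial. ∎

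### D.5 Proof of Lemma 5

Let $s$ be a non-goal state that can be reached under $\theta$. Following a simple path shows that some $\pi\in\Pi$ visits $s$ with positive probability. This probability does not depend on $\pi(s)$.

Take joint actions with $a_A=a'_A$. Changing $\pi(s)$ to $a$ and to $a'$ gives two policies that agree on $A$. For each $i\in A$, the vector $F_i$ of the first under $\theta$ equals that of the second under $\theta'$. Summing the entries indexed by $(s,s')$ over $s'$ shows that the two probabilities of visiting $s$ are equal. Dividing by this positive number gives
$$\mathbb P_\theta(\cdot\mid s,a)=\mathbb P_{\theta'}(\cdot\mid s,a'),\qquad c_i^\theta(s,a)=c_i^{\theta'}(s,a')\quad(i\in A).$$

So at every such state, the joint law of the next state and the costs of $A$ depends only on $(s,a_A)$, and it is the same under both parameters. Because $A$ is closed, its actions depend only on the seed, the states, and its own past actions and costs. By induction on time, this history has the same law under $\theta$ and $\theta'$. The policy $\hat\pi_A$ is obtained from it by independent sampling. ∎

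### D.6 Proof of Lemma 6

Let $C,C'$ be incomparable components and let $X$ be any other component. Then $X$ reaches at least one of them, since otherwise representatives of $(C,C',X)$ form a fork. Say that $X$ reaches $C$.

Then $C$ does not reach $X$. Neither does $C'$, since it would then reach $C$. If $X$ did not reach $C'$, representatives of $(X,C',C)$ would form a fork. So $X$ reaches both.

Suppose there were two distinct incomparable pairs. Each contains a component that is not in the other. By what we just proved, these two components reach each other, which is impossible. ∎

### D.7 Proof of Lemma 7

Write $r_j=a_j/b_j$ with computable integers $b_j\ge j$. All counters can be tested and updated in a single step, so several programs can run in parallel on disjoint counters. The machine works in stages. A spare counter records the length $L_j$ of stage $j$, and $L_0=0$.

In stage $j$, the foreground program stores $a_j$ and $b_j-a_j$ in two counters and repeats a *sweep*. A sweep moves these two values in turn into spare counters, one unit per step, and then exchanges the roles of the counters. Counter 1 is incremented during the first transfer only. A sweep takes $b_j+O(1)$ steps and adds $a_j$ to counter 1.

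Meanwhile a background program computes $a_{j+1}$ and $b_{j+1}$, which is possible by (F1). It prepares the counters for the next stage and waits at least $j(L_{j-1}+b_{j+1})$ steps. The stage ends when the sweep then in progress is complete. Thus
$$L_j\ge j\,(L_{j-1}+b_{j+1}).$$

The earlier stages therefore have total length $o(L_j)$, so $\nu_1(t)/t=r_j+o(1)$ at the end of stage $j$. During stage $j+1$, an unfinished sweep accounts for $O(b_{j+1})=o(L_j)$ steps. So throughout that stage, $\nu_1(t)/t$ is within $o(1)$ of a convex combination of $r_j$ and $r_{j+1}$. The upper and lower limits are as claimed. ∎
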